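# Reaching Max-Min Fairness by Water Filling in Multi-RAT Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a network with several radio access technologies (RATs), base stations (BSs) that take turns at water filling reach the α-fair allocation for every finite α. At α = ∞ they can stall far from max-min fairness. We ask whether they can reach it by raising α as they run, and how fast they may raise it. We assume fixed rates, unit client weights, and rounds in which the BSs update one at a time, once each, in any order.**

**We prove that a nondecreasing schedule $\alpha_t\ge2$ brings every client to its lexicographic max-min fair throughput, on every network and from every start, if and only if $\alpha_t\to\infty$ and $\sum_t1/\alpha_t=\infty$. For bounded network size and rate ratio, the best worst-case error after $t$ rounds has order $t^{-1/2}$. Our bound for general schedules has a constant that is exponential in the number of clients $N$, and this is unavoidable: with a large fixed α and two alternating update orders, a client can stay 5% below its fair throughput for exponentially many rounds. A small change removes the obstacle. If the BSs start from equal time shares and refill only part of their time in each round, then every client has a $1-\delta$ fraction of its max-min fair throughput after $O(\delta^{-2}\log N)$ rounds, whatever the rates and the topology.**

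## I. Introduction

A client with several radios can add up the throughput it receives from several BSs. These BSs may belong to different operators and have slow links between them, so each should be able to divide its time using only what its own clients report.

Aryafar and Keshavarz-Haddad [1] gave such a rule, the water filling algorithm WFRA. Its equilibria are exactly the α-fair allocations when α is finite. They also observed that this fails at $\alpha=\infty$. In their example with two clients and two BSs, water filling can stop with throughput 1.8 for both clients, although both could have 2.4.

So every finite α aims at the wrong allocation, and the limiting rule can get stuck. This suggests letting α grow with time. The difficulty is that max-min fairness concerns every client. For large α the α-fair objective is dominated by the poorest clients, and a nearly optimal objective value says almost nothing about the others. All of our upper bounds hold client by client.

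### A. Related Work

Water filling for multi-RAT aggregation was studied for max-min fairness in [2], for proportional fairness in [3], and for general α in [1]. The distributed algorithm of [2] has suboptimal equilibria, and its authors report in [3] that even added central supervision did not solve the problem optimally. The convergence time bound in [1] counts discretized updates and is exponential in α.

That α-fair vectors tend to the max-min fair vector is classical [4]. Marašević et al. [5] quantify this for packing constraints, with a threshold on α that depends on the range of the coefficients. Abernethy et al. [6] study the analogous exponential loss on general sets. They show that the two smallest coordinates of its minimizer converge quickly, while the others can converge arbitrarily slowly. They also prove that multiplicative weights with a decaying learning rate converges to the lexicographic optimum of a polytope.

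Among distributed algorithms, Bernstein et al. [7] approximate the maximum load on unrelated machines in polylogarithmically many rounds. Their guarantee concerns the single worst load. Christiansen et al. [8] approximate the local density of every vertex of a graph. This corresponds to the case of our problem in which each BS has two clients with the same rate. In that case time can be moved around a cycle without loss, and the stalling described above does not occur.

We borrow several tools. Ordered weighted averages represent the lexicographic order in [9], and they are smoothed over the permutahedron in [10]. Geometric weights on sorted values serve as Lyapunov functions for consensus in [11]. Lemma 3 follows the usual analysis of block coordinate methods [12], and Lemma 4 uses a soft minimum in the manner of [13]. Divergent-sum conditions on a slowly vanishing parameter are familiar from simulated annealing [14].

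### B. Research Contributions

- **Fairness at Finite α:** For $\alpha>1$, the α-fair allocation gives every client at least $N^{-1/\alpha}$ times its max-min fair throughput, for all rates [Theorem 1].
- **Convergence and Optimality:** We show that WFRA is also exact block ascent on a second potential, which gives every client a weight bounded below independently of α [Lemma 1]. This yields an error bound for every nondecreasing schedule with $\alpha_1\ge2$ [Theorem 2]. We then determine which of these schedules converge and find the best worst-case rate [Corollary 1].
- **An Exponential Lower Bound:** With a fixed $\alpha\ge1000N$ and two alternating orders, WFRA can need $2^{\Omega(N)}$ rounds to bring a client within 5% of its fair throughput. This happens with bounded degrees, a bounded rate ratio, and equal initial time shares [Theorem 3].
- **Algorithm Design:** Partial water filling, started from equal shares, gives every client a $1-\delta$ fraction of its max-min fair throughput in $O(\delta^{-2}\log N)$ rounds [Theorem 4]. This guarantee has to be one-sided, because a client's fair throughput can depend strongly on a rate at distance $\Omega(N)$ [Proposition 2].

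Section II presents the model and the algorithms. Section III analyzes WFRA under a schedule, Section IV analyzes partial water filling, and Section V concludes.

## II. System Model

We first state the model and the goal. We then relate α-fairness to max-min fairness and describe the two algorithms.

### A. Network Model

We use the model of [1] with unit weights. There are $N\ge2$ clients and $M$ BSs. Client $i$ has a fixed rate $R_{i,j}\ge0$ at BS $j$, and $\mathbf n_j=\{i:R_{i,j}>0\}$ is the set of clients of $j$. Every BS has a client and every client has a BS.

An *allocation* consists of time fractions $\lambda_{i,j}\ge0$ for $i\in\mathbf n_j$, with $\sum_i\lambda_{i,j}=1$ for each $j$. It gives client $i$ the throughput $r_i=\sum_j\lambda_{i,j}R_{i,j}$. The vectors $\mathbf r$ obtained in this way are *feasible*. By *equal shares* we mean $\lambda_{i,j}=1/|\mathbf n_j|$.

### B. Problem Formulation

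Write $r_{[1]}\le\dots\le r_{[N]}$ for the sorted entries of $\mathbf r$. The *max-min fair* vector $\mathbf r^*$ is the feasible vector whose sorted entries are lexicographically largest. It exists and is unique because the feasible set is compact and convex [6, Theorems 1 and 2]. It is positive, and no other feasible vector dominates it.

We measure the *error* and the *shortfall* of a positive vector by

$$E(\mathbf r)=\max_i\left|\ln\frac{r_i^*}{r_i}\right|,\qquad S(\mathbf r)=\max_i\ln\frac{r_i^*}{r_i}\le E(\mathbf r).$$

For $\alpha>1$, let $\mathbf r^{(\alpha)}$ be the feasible vector that maximizes $\sum_ir_i^{1-\alpha}/(1-\alpha)$. Throughout, $\beta=\alpha-1$.

A BS $j$ *water fills* when it maximizes this objective over its own time fractions. By [1, Theorem 1], the outcome is the unique choice for which the resulting throughputs satisfy

$$\lambda_{i,j}>0\ \Longrightarrow\ R_{i,j}\,r_i^{-\alpha}\ge R_{k,j}\,r_k^{-\alpha}\quad\text{for all }k\in\mathbf n_j.\tag{1}$$

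At $\mathbf r^{(\alpha)}$, condition (1) holds at every BS.

### C. From Alpha-Fairness to Max-Min Fairness

**Definition 1** *A set $A$ of clients is self-supporting at level $v>0$ if the BSs $j$ with $\mathbf n_j\subseteq A$ have time fractions $\mu_{i,j}$ that, with no help from other BSs, give every member of $A$ throughput at least $v$.*

**Theorem 1** *Let $i$ be a client and let $\alpha>1$. Then:*

*(A) The set $\{k:r_k^*\ge r_i^*\}$ is self-supporting at level $r_i^*$.*

*(B) If $i$ belongs to a set that is self-supporting at level $v$, then $r_i^{(\alpha)}\ge N^{-1/\alpha}v$ and $r_i^*\ge v$.*

*(C) $r_i^{(\alpha)}\ge N^{-1/\alpha}r_i^*$, and $\mathbf r^{(\alpha)}\to\mathbf r^*$ as $\alpha\to\infty$.*

*Proof:* Consider an allocation that realizes $\mathbf r^*$. Suppose a BS gives time to a member of the set in (A) and also has a client outside it. Moving a little time to that client improves the sorted vector, which is impossible. This proves (A).

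Let $A\ni i$ be self-supporting at level $v$, and let $\boldsymbol\lambda$ realize $\mathbf r=\mathbf r^{(\alpha)}$. By (1) and Hölder's inequality,

$$\begin{aligned}v\sum_{k\in A}r_k^{-\alpha}&\le\sum_{j:\,\mathbf n_j\subseteq A}\sum_k\mu_{k,j}R_{k,j}r_k^{-\alpha}\le\sum_{j:\,\mathbf n_j\subseteq A}\sum_k\lambda_{k,j}R_{k,j}r_k^{-\alpha}\\&\le\sum_{k\in A}r_k^{1-\alpha}\le N^{1/\alpha}\Big(\sum_{k\in A}r_k^{-\alpha}\Big)^{1-1/\alpha}.\end{aligned}$$

Hence $v/r_i\le v\,(\sum_{k\in A}r_k^{-\alpha})^{1/\alpha}\le N^{1/\alpha}$, which is the first claim of (B). Together with (A), it gives the inequality in (C). Every limit point of $\mathbf r^{(\alpha)}$ therefore dominates $\mathbf r^*$ and must equal it. Letting $\alpha\to\infty$ in the first claim of (B) gives the second. ∎

The factor in (C) is tight up to a factor of 2. Take one BS, one client with rate 1, and $N-1$ clients with rate $N-1$. Then $r_1^*=1/2$ and $r_1^{(\alpha)}=1/(1+(N-1)^{1/\alpha})\le N^{-1/\alpha}$.

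### D. Distributed Resource Allocation

Time is divided into *rounds*. In each round the BSs update one after another, once each, in an order that may change between rounds. We write $\mathbf r^t$ for the throughputs after round $t$.

BSs with no common client can update simultaneously. Thus, if each client has at most one BS per RAT, a round takes one time slot per RAT.

> **Scheduled WFRA.** At its turn in round $t$, BS $j$ water fills with parameter $\alpha_t$.
>
> **Partial Water Filling (PWF).** At its turn in round $t$, BS $j$ does the following.
> 1. It multiplies each of its time fractions by $1-\gamma_t$.
> 2. It water fills the released time. That is, it adds amounts $\nu_{i,j}\ge0$ with $\sum_i\nu_{i,j}=\gamma_t$, such that the resulting throughputs satisfy (1) with $\nu$ in place of $\lambda$ and with $\alpha=\alpha_t$.

PWF with $\gamma_t=1$ is WFRA. Both algorithms use the same client reports and the same water filling computation.

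## III. Convergence, Optimality, and Speed of Scheduled WFRA

We first construct a potential function and show that it controls every client. We then bound its growth, identify the schedules that work, and show that exponential dependence on $N$ is necessary.

In Sections III-A to III-C, rates are scaled so that the non-zero ones lie in $[1,\kappa]$, where $\kappa\ge2$.

### A. A Second Potential Function

Call a positive probability vector $\mathbf w$ *steep* if $w_k\ge\kappa w_{k+1}$ for all $k<N$. Let $P$ be the convex hull of all permutations of a steep $\mathbf w$. For positive $\mathbf r$, define

$$\Psi_\alpha(\mathbf r)=\min_{\mathbf p\in P}\Big\{\sum_ip_i\ln r_i+\frac1\beta\sum_ip_i\ln p_i\Big\},\qquad\Psi_\infty(\mathbf r)=\min_{\mathbf p\in P}\sum_ip_i\ln r_i=\sum_kw_k\ln r_{[k]}.$$

Both functions are concave. Moreover, $\Psi_\alpha$ is nondecreasing in α, and

$$\Psi_\infty-\frac{\ln N}{\beta}\le\Psi_\alpha\le\Psi_\infty.\tag{2}$$

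Let $\mathbf p$ and $\mathbf p'$ be the unique minimizers in $\Psi_\alpha(\mathbf r)$ and $\Psi_\alpha(\mathbf r')$. Define the *prices* $g_i=p_i/r_i$ and $g_i'=p_i'/r_i'$. Negative entropy is 1-strongly convex in the $\ell_1$ norm on the simplex, by Pinsker's inequality. Substituting $\mathbf p$ into the minimization for $\mathbf r'$ therefore gives

$$\Psi_\alpha(\mathbf r')\le\Psi_\alpha(\mathbf r)+\sum_ip_i\ln\frac{r_i'}{r_i}-\frac{\|\mathbf p-\mathbf p'\|_1^2}{2\beta}\le\Psi_\alpha(\mathbf r)+\langle\mathbf g,\mathbf r'-\mathbf r\rangle.\tag{3}$$

The marginal utilities $r_i^{-\alpha}$ can differ by factors exponential in α, whereas every $p_i$ is at least $w_N$. Our key observation is that a BS makes the same decision with either set of prices.

**Lemma 1** *Suppose $\mathbf r$ is positive and BS $j$ satisfies (1). Then $\lambda_{i,j}>0$ implies $R_{i,j}g_i\ge R_{k,j}g_k$ for all $k\in\mathbf n_j$.*

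*Proof:* Put $z_l=\ln r_l+\beta^{-1}\ln p_l$ for each client $l$. Then

$$g_i/g_k=e^{\beta(z_i-z_k)}(r_k/r_i)^\alpha.$$

If $z_i\ge z_k$, the claim follows from (1).

Suppose $z_i<z_k$. By first-order optimality, $\mathbf p$ minimizes the linear function $\langle\mathbf z,\cdot\rangle$ over $P$. It is thus a convex combination of permutations of $\mathbf w$ that minimize this function. Each of them gives $i$ a larger weight than $k$, since otherwise a swap would improve it. By steepness, $p_i\ge\kappa p_k$. Together with $z_i<z_k$, this forces $r_i<r_k$. Hence $g_i/g_k\ge\kappa\ge R_{k,j}/R_{i,j}$. ∎

### B. Optimality

From now on we take $w_k$ proportional to $(2\kappa)^{-k}$, so that $w_N\ge(2\kappa)^{-N}$. Define $D(\mathbf r)=\Psi_\infty(\mathbf r^*)-\Psi_\infty(\mathbf r)$.

**Lemma 2** *Every positive feasible $\mathbf r$ satisfies $E(\mathbf r)\le4N(2\kappa)^ND(\mathbf r)$.*

*Proof:* First consider an arbitrary steep weight vector. At $\mathbf r^{(\alpha)}$, Lemma 1 applies to every BS, so $\langle\mathbf g,\mathbf r-\mathbf r^{(\alpha)}\rangle\le0$. By (3), $\Psi_\alpha(\mathbf r)\le\Psi_\alpha(\mathbf r^{(\alpha)})$. Letting $\alpha\to\infty$ and using (2) and Theorem 1(C), we see that $\mathbf r^*$ maximizes $\Psi_\infty$ for every steep weight vector.

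Our chosen $\mathbf w$ remains steep, after normalization, if one entry $w_m$ is doubled or halved. With $d_m=\ln(r^*_{[m]}/r_{[m]})$, these two changes give

$$D(\mathbf r)+w_md_m\ge0,\qquad D(\mathbf r)-\tfrac12w_md_m\ge0.$$

Hence $|d_m|\le\eta:=2D(\mathbf r)/w_N$ for every $m$.

This controls the sorted entries. To control each client, move along the segment from $\mathbf r^*$ to $\mathbf r$. By convexity, $D$ never exceeds $D(\mathbf r)$ there. The logarithm of the $i$th coordinate therefore stays within $\eta$ of one of the $N$ numbers $\ln r_k^*$. It traces an interval inside a set of measure at most $2N\eta$, so $|\ln(r_i/r_i^*)|\le2N\eta$. ∎

### C. Bounds on the Convergence Time

Let $U=\kappa M$ and $K=9N^4U^4M$.

**Lemma 3** *Run WFRA with parameters $\alpha_t\ge2$. From the end of round 1 on, all throughputs lie in $[1/N,U]$. For $t\ge2$, with $\alpha=\alpha_t$,*

$$\Psi_\alpha(\mathbf r^t)-\Psi_\alpha(\mathbf r^{t-1})\ge\frac{\big(\Psi_\alpha(\mathbf r^*)-\Psi_\alpha(\mathbf r^t)\big)_+^2}{K\alpha}.$$

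*Proof:* After BS $j$ updates, some client $i$ has $\lambda_{i,j}\ge1/N$, and so $r_i\ge R_{i,j}/N$. By (1), every $k\in\mathbf n_j$ has

$$r_k^\alpha\ge r_i^\alpha R_{k,j}/R_{i,j}\ge N^{-\alpha}.$$

A throughput changes only when one of the client's BSs updates. This proves the lower bound $1/N$, and the upper bound $U$ is immediate.

Consider one update in round $t$, from $\mathbf r'$ to $\mathbf r$, and let $G=\Psi_\alpha(\mathbf r)-\Psi_\alpha(\mathbf r')$. Lemma 1 gives $\langle\mathbf g,\mathbf r'-\mathbf r\rangle\le0$. Also,

$$\ln\frac{r_i'}{r_i}\le\frac{r_i'-r_i}{r_i}-\frac{(r_i'-r_i)^2}{2U^2}.$$

The first inequality of (3) then yields

$$G\ge\frac1{2U^2}\sum_ip_i(r_i-r_i')^2+\frac1{2\beta}\|\mathbf p-\mathbf p'\|_1^2.$$

Since all throughputs are at least $1/N$ and $\beta\ge1$,

$$\|\mathbf g-\mathbf g'\|_1\le N^2\sum_ip_i|r_i-r_i'|+N\|\mathbf p-\mathbf p'\|_1\le3N^2U\sqrt{\beta G}.$$

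Now let $G_t$ be the total gain in round $t$. Let $\mathbf g$ be the prices at $\mathbf r^t$, and let $\mathbf g^j$ be the prices just after the update of BS $j$. By the last bound and the Cauchy–Schwarz inequality,

$$\|\mathbf g-\mathbf g^j\|_1\le3N^2U\sqrt{M\beta G_t}.$$

Let $\boldsymbol\lambda^*$ realize $\mathbf r^*$. BS $j$ does not move again in the round, so Lemma 1 gives $\sum_ig_i^jR_{i,j}(\lambda^*_{i,j}-\lambda^t_{i,j})\le0$. Therefore, by (3),

$$\Psi_\alpha(\mathbf r^*)-\Psi_\alpha(\mathbf r^t)\le\sum_{i,j}g_iR_{i,j}(\lambda^*_{i,j}-\lambda^t_{i,j})\le\kappa\sum_j\|\mathbf g-\mathbf g^j\|_1\le\sqrt{K\beta G_t}.\qquad∎$$

**Theorem 2** *Suppose the non-zero rates differ by a factor of at most $\kappa\ge2$, and let $2\le\alpha_1\le\alpha_2\le\cdots$. Put $H_{s,t}=\sum_{u=s}^t1/\alpha_u$. For every initial allocation, all update orders, and all $2\le s\le t$, scheduled WFRA satisfies*

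$$E(\mathbf r^t)\le C\Big(\frac1{\alpha_s}+\frac1{H_{s,t}}\Big),\qquad C=72\,\kappa^4N^5M^5(2\kappa)^N.$$

*Proof:* Let $V_u=\Psi_\infty(\mathbf r^*)-\Psi_{\alpha_u}(\mathbf r^u)$ for $u\ge1$. By (2) and Lemma 3,

$$D(\mathbf r^u)\le V_u\le\ln(N^2U)\le K.$$

Put $x_u=V_u-2\ln N/\alpha_s$. Raising α can only raise $\Psi_\alpha$. Hence Lemma 3 and (2) give

$$x_{u-1}\ge x_u+\frac{(x_u)_+^2}{K\alpha_u}\qquad(s\le u\le t).$$

If $x_t>0$, then all these $x_u$ are positive, and

$$\frac1{x_u}-\frac1{x_{u-1}}\ge\frac1{K\alpha_u+x_u}\ge\frac1{2K\alpha_u}.$$

Summing gives $x_t\le2K/H_{s,t}$, which also holds if $x_t\le0$. Thus $D(\mathbf r^t)\le2K(1/\alpha_s+1/H_{s,t})$, and Lemma 2 completes the proof. ∎

### D. Which Schedules Work

Both terms in Theorem 2 reflect real effects. A small α is biased, and a large α corrects an inefficient cycle slowly.

**Proposition 1** *Consider any schedule with $\alpha_t\ge2$ and any update orders.*

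*(I) On a network with one BS and two clients with rates 1 and 2, $S(\mathbf r^t)\ge1/(5\alpha_t)$ for all $t\ge1$.*

*(II) For every $H>0$ there are a network with two BSs, two clients and rates in $[1,2]$, and an initial allocation, such that $S(\mathbf r^t)\ge1/(4+16H)$ whenever $H_{1,t}\le H$.*

*Proof:* In (I), $r_1^*=2/3$ and $r_1^t=2/(2+2^{1/\alpha_t})$. By the AM–GM inequality, $r_1^*/r_1^t\ge2^{1/(3\alpha_t)}$.

For (II), put $\eta=1/(1+4H)$, $R_{1,1}=R_{2,2}=1+\eta$, and $R_{1,2}=R_{2,1}=1$. Then $\mathbf r^*=(1+\eta,1+\eta)$. Let $x=\lambda_{1,1}$ and $y=\lambda_{2,2}$, both initially zero. We have

$$r_1-r_2=(2+\eta)(x-y),\qquad r_1+r_2=2+\eta(x+y).$$

If $x>0$ after an update of BS 1, then (1) gives $r_1\le(1+\eta/\alpha_t)r_2$. Since $r_2\le2+\eta$, it follows that $x\le y+\eta/\alpha_t$. The same holds for BS 2 with $x$ and $y$ exchanged. Hence $\max\{x,y\}\le2\eta H_{1,t}\le1/2$. Some client then has throughput at most $1+\eta/2$, and $\ln\frac{1+\eta}{1+\eta/2}\ge\eta/4$. ∎

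**Corollary 1** *Consider nondecreasing schedules with $\alpha_1\ge2$.*

*(A) Scheduled WFRA converges to $\mathbf r^*$ on every network, from every initial allocation and under all orders, if and only if*

$$\alpha_t\to\infty\qquad\text{and}\qquad\sum_t\frac1{\alpha_t}=\infty.$$

*(B) Fix $N,M,\kappa\ge2$. Let $E_t$ be the worst value of $E(\mathbf r^t)$ over all starts, all orders, and all networks with at most $N$ clients, at most $M$ BSs and rate ratio at most $\kappa$. For $\alpha_t=1+t^a$, we have $E_t=\Theta(t^{-\min\{a,1-a\}})$ if $0<a<1$, and $E_t=\Theta(1/\ln t)$ if $a=1$. No schedule achieves $E_t=o(t^{-1/2})$.*

*Proof:* For sufficiency in (A), let $t\to\infty$ and then $s\to\infty$ in Theorem 2. For necessity, use Proposition 1(I) if the schedule is bounded. If $\sum_t1/\alpha_t$ is finite, use Proposition 1(II) with $H$ equal to this sum.

The upper bounds in (B) follow by taking $s=\lceil t/2\rceil$ for $a<1$ and $s=\lceil\sqrt t\rceil$ for $a=1$. The lower bounds follow from Proposition 1. Finally, if $E_t=o(t^{-1/2})$, then (I) gives $1/\alpha_t=o(t^{-1/2})$. Hence $H_{1,t}=o(t^{1/2})$, which contradicts (II). ∎

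### E. Exponentially Slow Convergence

For fixed α, the objective value never decreases. Nevertheless, a tiny oscillation at one end of a network can be amplified along a chain, until it holds an inefficient cycle in place at the other end.

**Theorem 3** *Let $n\ge2$ and $\alpha\ge1000n$. There is a network with $N=n+1$ clients and $3n+1$ BSs with the following properties. Its non-zero rates lie in $[1/400,4]$, each BS has at most two clients, and each client has at most five BSs. Start WFRA from equal shares, with constant parameter α and two suitable orders used alternately. Then some client, labeled 0, has*

$$r_0^t<0.95\min\{r_0^*,r_0^{(\alpha)}\}\qquad\text{for all }t\le1.2^n/10.$$

*Proof:* The clients are $0,\dots,n$, and each has a private BS. For $k=1,\dots,n$, *stage* $k$ consists of two BSs $k^-$ and $k^+$. BS $k^\pm$ has rate $u_k$ to client $k$ and rate $\rho_k^\pm u_k$ to client $k-1$. We set

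$$u_1=2,\quad\rho_1^-=1,\quad\rho_1^+=2,\qquad\text{and}\qquad u_k=\tfrac1{400},\quad\rho_k^-=16\quad(k\ge2).$$

The values $\rho_k^+\in[16,32]$ for $k\ge2$, and the private rates, are chosen below.

Every round visits the stages in the order $n,\dots,1$. Within a stage, $k^-$ goes first in odd rounds and $k^+$ goes first in even rounds. The private BSs never change their allocations.

Write $\phi_k^\pm=(\rho_k^\pm)^{1/\alpha}$. Moving time at BS $k^\pm$ preserves $r_{k-1}+\rho_k^\pm r_k$. So, provided the new time fractions lie in $(0,1)$, water filling at this BS is the linear map

$$(r_{k-1},r_k)\mapsto\frac{r_{k-1}+\rho_k^\pm r_k}{\phi_k^\pm+\rho_k^\pm}\,(\phi_k^\pm,1).\tag{4}$$

*Step 1: choosing the rates.* Starting from $a_0=4$ and $Q_0=0$, define for $k=1,\dots,n$

$$\begin{aligned}a_k&=\frac{a_{k-1}-Q_{k-1}}{\phi_k^-},&q_k^-&=\frac{(\phi_k^+-\phi_k^-)\,a_k}{\rho_k^-+\phi_k^+},\\\hat a_k&=\frac{a_{k-1}+\rho_k^-q_k^-}{\phi_k^-},&q_k^+&=\frac{(\phi_k^+-\phi_k^-)\,\hat a_k}{\rho_k^++\phi_k^+},\\Q_k&=q_k^-+q_k^+,&J_{k+1}&=\hat a_k-a_k+q_k^-.\end{aligned}\tag{5}$$

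We require

$$\rho_k^-q_k^-+\rho_k^+q_k^+=J_k.\tag{6}$$

For $k=1$ this defines $J_1$. For $k\ge2$ it is an equation for $\rho_k^+$.

Let $d=2^{1/\alpha}-1$, so that $d\le1/\alpha\le1/2000$. We show by induction that (6) can be solved, with

$$3.98\le a_k\le4,\qquad0\le Q_k\le4d,\qquad0\le J_k\le6d\min\{1,(2/3)^{k-3}\}.\tag{7}$$

The last bound will also hold for $k=n+1$.

At stage 1 we have $a_1=4$, $q_1^-\le2d$ and $q_1^+\le1.5d$. Hence $Q_1\le3.5d$, $J_1\le5d$ and $J_2=2q_1^-\le4d$.

Now let $k\ge2$. The bounds on the earlier $Q$'s give $4\ge a_k\ge4\cdot16^{-n/\alpha}-4nd\ge3.98$. For $\rho_k^+\ge16$ we have $\hat a_k\ge a_k$, and so $\rho_k^+q_k^+\ge\rho_k^-q_k^-$. The left side of (6) is therefore at least $32q_k^-$. It is continuous in $\rho_k^+$ and vanishes at $\rho_k^+=16$. At $\rho_k^+=32$ it is at least $32\,d\,a_k/17.01>7d$. Thus (6) has a solution in $[16,32]$.

For this solution, $Q_k\le J_k/16$ and $q_k^-\le J_k/32$. By (5),

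$$0\le J_{k+1}\le Q_{k-1}+17q_k^-\le Q_{k-1}+\tfrac{17}{32}J_k.$$

This gives $J_3\le6d$, and $J_{k+1}\le\frac1{16}J_{k-1}+\frac{17}{32}J_k$ for $k\ge3$. Since $\frac1{16}+\frac{17}{32}\cdot\frac23<\frac49$, the bounds (7) follow. In particular,

$$\xi:=J_{n+1}\le0.007\,(2/3)^n.$$

Choose the private rates so that equal shares give client $k$ throughput $a_k$. A stage $k\ge2$ gives client $k-1$ at most $24/400=0.06$ under equal shares. The private rate is therefore 1 for client 0, lies in $[1.94,2]$ for client 1, and lies in $[3.9,4]$ for the others.

*Step 2: a periodic reference trajectory.* Apply the maps (4), but also add $\xi$ to $r_n$ before each odd round and subtract $\xi$ before each even round. We claim that this trajectory has period two. In odd rounds, BS $k^\pm$ moves time $q_k^\pm/u_k$ from client $k$ to client $k-1$. In even rounds, it moves that time back.

To verify the claim, go through the stages in order. By (5) and (6), the pair $(r_{k-1},r_k)$ takes the following values.

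| Moment | $r_{k-1}$ | $r_k$ |
|---|---|---|
| Odd round, before stage $k$ | $a_{k-1}$ | $a_k+J_{k+1}=\hat a_k+q_k^-$ |
| After $k^-$ | $\phi_k^-\hat a_k$ | $\hat a_k$ |
| After $k^+$ | $\phi_k^-\hat a_k+\rho_k^+q_k^+=a_{k-1}+J_k$ | $\hat a_k-q_k^+$ |
| Even round, before stage $k$ | $a_{k-1}+J_k-Q_{k-1}=\phi_k^-a_k+J_k$ | $a_k-Q_k$ |
| After $k^+$ | $\phi_k^-a_k+\rho_k^-q_k^-$ | $a_k-q_k^-$ |
| After $k^-$ | $\phi_k^-a_k=a_{k-1}-Q_{k-1}$ | $a_k$ |

After each move of $k^\pm$, the ratio of the two entries is $\phi_k^\pm$, by the definitions of $q_k^\pm$. So each move is indeed (4).

Along this trajectory $\bar{\mathbf r}$, all throughputs lie in $[3.97,4.01]$. Every time fraction at a stage BS stays within $\max_kQ_k/u_k\le150d\le0.075$ of $1/2$.

*Step 3: removing the external input.* Let $\mathbf r$ follow the maps (4) with no additions or subtractions, and let $t\le1.2^n/10$. Then $t^2\xi\le7\cdot10^{-5}$.

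The maps (4) have nonnegative coefficients, so they preserve inequalities of the form $c\,\bar{\mathbf r}\le\mathbf r\le c'\bar{\mathbf r}$. Each addition or subtraction changes $\bar r_n$ by a factor between $e^{-\xi}$ and $e^{\xi}$. Throughout the first $t$ rounds, therefore,

$$|r_i-\bar r_i|\le4.01(e^{t\xi}-1)\le5t\xi\qquad\text{for all }i.$$

The time moved by an update at stage $k$ is the change in $r_k$ divided by $u_k$. It differs between the two trajectories by at most $4000t\xi$. The time fractions thus differ by at most $4000t^2\xi\le0.28$, and those of the stage BSs remain in $(0,1)$. Hence $\mathbf r$ is the actual WFRA trajectory, and $r_0^t\le4.02$.

*Step 4: the fair throughput.* Let BS $1^-$ serve only client 1, and let BS $1^+$ give $5/6$ of its time to client 0. With the private BSs, client 0 gets $1+10/3$ and client 1 gets at least $1.94+7/3$. So $\{0,1\}$ is self-supporting at level 4.27. By Theorem 1(B), both $r_0^*$ and $r_0^{(\alpha)}$ are at least $4.27e^{-0.001}>4.26$. Finally, $4.02<0.95\cdot4.26$. ∎

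Taking $\alpha=1.2^{n/2}$ for large $n$ shows that the constant in Theorem 2 must be $2^{\Omega(N)}$, even when $\kappa=1600$ and $M\le3N$.

It also follows that no constant choice of α is efficient under arbitrary orders. To guarantee $S\le\delta$, Proposition 1(I) requires $\alpha\ge1/(5\delta)$. For small $\delta$, Theorem 3 then forces $2^{\Omega(\min\{N,1/\delta\})}$ rounds.

## IV. Speed of Partial Water Filling

In Theorem 3, the set $\{0,1\}$ could reach a higher level on its own. It fails because BSs on its boundary repeatedly give time and take it back. PWF limits how much a BS can take back in one round. This lets us analyze each self-supporting set separately from the rest of the network.

### A. Progress of a Self-Supporting Set

Let $A$ be self-supporting at level $v$. Put $\beta_t=\alpha_t-1$ and $\beta_0=\beta_1$, and define

$$e_t=\ln v+\frac1{\beta_t}\ln\sum_{i\in A}(r_i^t)^{-\beta_t}.$$

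Then $\ln(v/r_i^t)\le e_t$ for every $i\in A$.

**Lemma 4** *Run PWF from positive throughputs, with nondecreasing $\alpha_t>1$ and with $0<\gamma_t<1$. For any orders and all $t\ge1$,*

$$(1+h_t)\,e_t\le e_{t-1}+h_tB_t,\qquad h_t=\frac{\gamma_t}{1+\beta_t\gamma_t},\qquad B_t=\frac{\ln N}{\beta_t}+\frac{2\alpha_t\gamma_t}{1-\gamma_t}.$$

*Proof:* Drop the subscript $t$ from the parameters, and number the BSs in their order of updating. Write $\mathbf x=\mathbf r^{t-1}$ and $\mathbf y=\mathbf r^t$, and let $\mathbf y^j$ be the throughputs just after the turn of BS $j$. Define

$$z_i^j=(1-\gamma)x_i+\sum_{l\le j}\nu_{i,l}R_{i,l}.$$

These are the throughputs we would see if all BSs released their time at the start of the round. We have $\mathbf z^0=(1-\gamma)\mathbf x$, $\mathbf z^M=\mathbf y$, and

$$\mathbf z^j\le\mathbf y^j\le\mathbf y/(1-\gamma).$$

The last inequality holds because each later BS keeps at least $1-\gamma$ of each of its time fractions.

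Let $F(\mathbf z)=\sum_{i\in A}z_i^{-\beta}$. By convexity, every $j$ satisfies

$$F(\mathbf z^{j-1})-F(\mathbf z^j)\ge\beta\sum_{i\in A}\nu_{i,j}R_{i,j}(y_i^j)^{-\alpha}\ge0.$$

Suppose $\mathbf n_j\subseteq A$, and let $\mu$ be as in Definition 1. By the water filling condition, the last sum is at least

$$\gamma\sum_i\mu_{i,j}R_{i,j}(y_i^j)^{-\alpha}\ge\gamma(1-\gamma)^\alpha\sum_i\mu_{i,j}R_{i,j}\,y_i^{-\alpha}.$$

Summing over all $j$ and applying Jensen's inequality gives

$$(1-\gamma)^{-\beta}F(\mathbf x)-F(\mathbf y)\ge\beta\gamma(1-\gamma)^\alpha v\sum_{i\in A}y_i^{-\alpha}\ge\beta\gamma(1-\gamma)^\alpha vN^{-1/\beta}F(\mathbf y)^{1+1/\beta}.$$

Put $\ell=-\ln(1-\gamma)$ and $u=e_t-\alpha\ell-(\ln N)/\beta$. The quantity $F(\mathbf x)^{1/\beta}$ is nonincreasing in β, so $\ln(vF(\mathbf x)^{1/\beta})\le e_{t-1}$. Taking logarithms,

$$e_{t-1}+\ell\ge e_t+\frac1\beta\ln\big(1+\beta\gamma\exp(u)\big)\ge e_t+h(1+u).$$

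The second step uses the tangent at $u=0$ of this convex function of $u$, together with $\ln(1+b)\ge b/(1+b)$. Rearranging,

$$(1+h)e_t\le e_{t-1}+h\Big(\frac\ell h-1+\alpha\ell+\frac{\ln N}\beta\Big).$$

Since $\ell\le\gamma/(1-\gamma)$, both $\ell/h-1$ and $\alpha\ell$ are at most $\alpha\gamma/(1-\gamma)$. ∎

### B. Bounds on the Convergence Time

**Theorem 4** *Let $L\ge\max\{1,\ln N\}$ and $0<\delta<1$. The following hold for every network, with no restriction on its rates, and for all update orders.*

*(A) Put $\sigma_t=\min\{t,\sqrt{Lt}\}$. Run PWF from equal shares with $\alpha_t=1+\sigma_t/4$ and $\gamma_t=4/(t+4)$. Then*

$$S(\mathbf r^t)\le70L/\sigma_t\qquad(t\ge1).$$

*In particular, $\mathbf r^t\to\mathbf r^*$, and $r_i^t\ge(1-\delta)r_i^*$ for every client $i$ and all $t\ge4900L/\delta^2$.*

*(B) Run PWF from any positive throughputs with the constant parameters $\alpha=1+4L/\delta$ and $\gamma=\delta/(8\alpha+\delta)$. Then*

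$$S(\mathbf r^t)\le\frac\delta2+\Big(1+\frac{\delta^2}{45L}\Big)^{-t}S(\mathbf r^0).$$

*Proof:* Fix a client $i$. By Theorem 1(A), we may apply Lemma 4 with $A=\{k:r_k^*\ge r_i^*\}$ and $v=r_i^*$. It suffices to bound $e_t$.

(A) Put $b_t=14L/\sigma_t$. Since $\sigma_t\le t$ and $\sigma_t^2\le Lt$,

$$B_t\le\frac{4L}{\sigma_t}+\frac8t+\frac{2\sigma_t}t\le b_t,\qquad h_t=\frac4{t+4+\sigma_t}\ge\frac2{t+2}.$$

Equal shares give $r_k^0\ge r_k^*/N$ for every $k$. As $\beta_0=1/4$, we get $e_0\le5L$. Lemma 4 implies $e_t\le\max\{e_{t-1},b_t\}$, and so $e_t\le14L$ for all $t$.

We show that $e_t\le5b_t$ by induction. For $t\le5$ this follows from $e_t\le14L$. For $t\ge6$ we have $b_{t-1}\le b_t\,t/(t-1)$ and $5/(t-1)\le8/(t+2)\le4h_t$. Therefore

$$(1+h_t)e_t\le5b_t\Big(1+\frac1{t-1}\Big)+h_tb_t\le5b_t(1+h_t).$$

This proves the bound. Every limit point of $\mathbf r^t$ dominates $\mathbf r^*$ and hence equals it.

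(B) Here $B_t=B\le\delta/2$ and $1/h_t=8\alpha/\delta+\alpha\le45L/\delta^2$. Also $e_0\le S(\mathbf r^0)+B$, and $S(\mathbf r^0)\ge0$. Lemma 4 gives $e_t-B\le(e_{t-1}-B)/(1+h_t)$, and the claim follows by iteration. ∎

Part (B) needs no round counter. It also shows how quickly PWF recovers after a change in the rates.

### C. Why the Guarantee Is One-Sided

Theorem 4 allows a client to receive more than $r_i^*$ for a while. Any fast distributed algorithm must allow this.

**Proposition 2** *For every $n\ge1$ there are two networks on clients $0,\dots,n$, with non-zero rates in $\{1,2\}$, that differ only in one rate of client $n$. The path from client $n$ to client 0 passes through $n$ BSs. In one network $r_0^*\le3/2$, and in the other $r_0^*=2$.*

*Proof:* For $k=1,\dots,n$, let BS $k$ have rate 2 to client $k-1$ and rate 1 to client $k$. Give client $n$ a private BS with rate $b\in\{1,2\}$. Every allocation satisfies

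$$\sum_{k=0}^n2^kr_k=2^{n+1}-2+2^nb.$$

Hence an allocation with equal throughputs is max-min fair. Let $v=(2^{n+1}-2+2^nb)/(2^{n+1}-1)$, which lies in $[1,2]$. Setting $\lambda_{k,k}=(2-v)(1-2^{-k})$ gives every client throughput $v$. We have $v\le3/2$ for $b=1$ and $v=2$ for $b=2$. ∎

Consider a deterministic algorithm in which information crosses at most one BS per time slot. For $\Omega(N)$ slots, it gives client 0 the same throughput in both networks. On one of them, its error is then at least $\frac12\ln\frac43$. A client can thus be guaranteed almost its full fair throughput long before any nearby BS can know what that throughput is.

## V. Conclusion

Water filling can reach the max-min fair allocation without central help. For sequential updates and nondecreasing schedules, it does so on every network exactly when α tends to infinity and the sum of its reciprocals diverges. Full refilling can be exponentially slow for individual clients. Partial refilling gives every client almost its fair throughput in a number of rounds that is logarithmic in $N$ and independent of the rates.

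Our exponential lower bound uses a constant α and two alternating orders. We do not know whether it persists for a fixed cyclic order, for random orders, or for a particular increasing schedule such as $\alpha_t=1+\sqrt t$. We have not shown that the factor $\delta^{-2}$ in Theorem 4 is necessary, and we have not treated simultaneous updates by BSs that share a client.
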